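# A Parseval proof of degree-uniform covariance-deficit estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr proved that the normalized covariance deficit of a Lorentzian count law on $m$ categories can be estimated in operator norm from $O(m\varepsilon^{-2}\log(m/\delta))$ counts, whatever the total count and however rare the categories. We give a short proof for the same estimator, with a weaker hypothesis and smaller constants. The main step is a second-moment bound for the factorial-pair matrix, previously derived from the spectral gap of a down-up walk. We observe that each quadratic form of this matrix is a coefficient of a random polynomial whose mean squared modulus is a value of the generating polynomial. The tangent-plane inequality and Parseval's identity then give the bound at once, also when the mean is estimated. A separate section gives a short proof of Schubr's logarithmic relative-entropy and total-variation bounds, again without a spectral gap.

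**Keywords.** covariance deficit; Lorentzian polynomials; Parseval's identity; factorial moments; robust matrix mean; multinomial approximation.

**2020 Mathematics Subject Classification.** Primary 62H12; Secondary 60E15.

## 1 Introduction

Suppose that $k$ balls fall, not necessarily independently, into $m$ categories, and let $A$ be the vector of counts. With $q=\mathbb EA/k$ and $Q=\operatorname{diag}(q)$, the normalized covariance deficit

$$D=Q^{-1/2}\Big(Q-qq^T-\frac1k\operatorname{Cov}(A)\Big)Q^{-1/2}$$

compares the covariance of $A$ with that of $\operatorname{Mult}(k,q)$. The main theorem of Schubr [14, Theorem 2.1] estimates $D$ when the generating polynomial $p(z)=\mathbb Ez^A$ is Lorentzian. The mean is unknown, and the sample size is bounded independently of $k$ and of the smallest $q_i$. Earlier results concern sums of independent categorical vectors [6] or depend on a minimum marginal probability [8].

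The difficulty is to bound the second moment of the whitened matrix $AA^T-\operatorname{diag}A$ uniformly in $k$ and $q$. The proof in [14], the only one we know, has four stages.

1. It polarizes $p$ into $km$ variables, using a theorem of Brändén and Huh [4].
2. It transfers the spectral-gap theorem of Anari, Liu, Oveis Gharan and Vinzant [3] from sets to counts.
3. It estimates the resulting Dirichlet form through the conditional laws of a count with one ball deleted.
4. It passes from the true mean to the estimated mean by splitting the matrix into three terms and bounding each second moment.

Chen and Liu [5] have recently streamlined the proof of the spectral gap. This shortens one input but leaves the four stages in place.

We replace all four by one calculation. For $w\in\mathbb R^m$, the coefficient of $\zeta^2$ in $f(\zeta)=\prod_i(1+\zeta w_i)^{A_i}$ is $\frac12w^T(AA^T-\operatorname{diag}A)w$. For complex $\zeta$, the mean of $|f(\zeta)|^2$ is the value of $p$ at the nonnegative point $(|1+\zeta w_i|^2)_i$, where the tangent bound $p(z)\le(q^Tz)^k$ applies. Averaging over a circle isolates the coefficient. Beyond textbook facts, the whole proof cites only Minsker's inequality [9] for the robust matrix mean from which the estimator is built, and [14] uses that inequality in the same way.

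The ingredients have antecedents. The tangent bound is standard, and for set measures it characterizes entropic independence [1, Theorem 4]. It appears in [14, Lemma 3.1], where it controls the marginal counts. For a deterministic count it is the inequality of arithmetic and geometric means, which Roos [13, Section 2] and Han and Niles-Weed [7, Section 3.3] combine with Cauchy's formula to bound permanents and elementary symmetric polynomials. Theorem 4.1 below adapts that device to random counts in mean square. Zacharovas and Hwang [15] apply Parseval's identity to similar products in Poisson approximation. For the estimated mean we use the square-root form of Chernoff's bound, due in the binomial case to Okamoto [10]. The estimator, the properties of $D$ in Lemma 3.1 and the Frobenius-norm argument for the bias come from [14], and we prove what we use of them.

*Distance to the multinomial law.* The other principal result of [14], its Theorem 7.1, bounds the distance from $\operatorname{Mult}(k,q)$ by $O(\log k)\operatorname{tr}D$. Section 6 reproves it from a scalar recursion and a telescoping sum. The proof of the estimation theorem is complete at the end of Section 5.

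## 2 Model and estimator

Throughout, $A$ has nonnegative integer coordinates with sum $k\ge2$, and $p(z)=\mathbb E\prod_iz_i^{A_i}$. Its law is *Lorentzian* when $p$ and all its nonzero iterated partial derivatives are log-concave on the positive orthant [4, Theorem 2.30]. For estimation we need only the following consequence, proved in Lemma 3.1:

$$p(z)\le(q^Tz)^k\qquad\text{for all }z\in[0,\infty)^m.\tag{1}$$

Write

$$\kappa=k-1,\qquad M(A)=\frac{AA^T-\operatorname{diag}A}{k},\qquad G=Q-qq^T-\frac1k\operatorname{Cov}(A).$$

The deficit has entries $D_{ij}=G_{ij}/\sqrt{q_iq_j}$, with $D_{ij}=0$ when $q_iq_j=0$. A category of mean zero is almost surely empty, so $G=Q^{1/2}DQ^{1/2}$ in every case. Unmarked norms are Euclidean or operator norms. The function

$$\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$$

acts on symmetric matrices through their eigenvalues.

**Theorem 2.1** (Estimation with unknown mean). *Let the law of $A$ be Lorentzian or, more generally, satisfy* (1). *Let $0<\varepsilon\le1$, $0<\delta<1$, $L=\log(4m/\delta)$ and $V\ge30m$. Draw two independent batches of independent copies of $A$, of sizes*

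$$N_0\ge\frac{500\,m\kappa L}{k\varepsilon^2},\qquad N_1\ge\frac{32\,VL}{\varepsilon^2}.\tag{2}$$

*Let $\widehat q$ be the average of $A/k$ over the first batch, and put*

$$t=\frac{L}{kN_0},\quad r_i=\frac{\widehat q_i+2t}{1+2mt},\quad R=\operatorname{diag}(r),\quad v=\sqrt r,\quad P_r=I-vv^T.$$

*With $\theta=\sqrt{2L/(N_1V)}$ and the second batch $A^{(1)},\dots,A^{(N_1)}$, put*

$$Z_r(A)=-P_rR^{-1/2}M(A)R^{-1/2}P_r,\qquad\widehat D=\frac1{N_1\theta}\sum_{a=1}^{N_1}\psi\big(\theta Z_r(A^{(a)})\big),$$

*and $U=\max\{0,\lambda_{\max}(\widehat D)\}+\varepsilon/2$. With probability at least $1-\delta$,*

$$\|\widehat D-D\|<\varepsilon/2\qquad\text{and}\qquad\|D\|\le U\le\|D\|+\varepsilon.\tag{3}$$

For $V=481m$ this is exactly the estimator of [14, Theorem 2.1]. Since $32\cdot481=15392$, the second sample size is the one required there, while the constant in the first drops from $10752$ to $500$. That theorem is therefore a special case. The choice $V=30m$ also lowers $15392$ to $960$.

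**Remark 2.2** (A law with no down-up spectral gap). Let $A$ be uniform on $\{(1,3),(3,1)\}$. Then $p(x,y)=xy(x^2+y^2)/2$ and

$$\Big(\frac{x+y}{2}\Big)^4-p(x,y)=\frac{(x-y)^4}{16},$$

so Theorem 2.1 applies. The law is not Lorentzian, because $\partial_x\partial_yp=\frac32(x^2+y^2)$ is not log-concave. Any three of the four balls determine $A$, so the down-up walk never moves. Thus (1) does not conceal a Poincaré inequality for that walk.

## 3 Tangent bound and covariance structure

Abbreviate $M=M(A)$. For $w\in\mathbb R^m$ the binomial theorem gives

$$f_w(\zeta):=\prod_i(1+\zeta w_i)^{A_i}=1+(A^Tw)\,\zeta+\frac k2(w^TMw)\,\zeta^2+\cdots.\tag{4}$$

**Lemma 3.1** (Tangent bound and deficit). *If $p$ is log-concave on the positive orthant, then* (1) *holds. If* (1) *holds, then*

$$G=\kappa qq^T-\mathbb EM,\qquad G\mathbf 1=0,\qquad 0\preceq D\preceq I,\qquad D_{ii}\le\kappa q_i.\tag{5}$$

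*Proof.* By homogeneity and continuity, it suffices to check (1) for positive $z$ with $q^Tz=1$. The tangent plane of $\log p$ at $\mathbf 1$ gives $\log p(z)\le kq^T(z-\mathbf 1)=0$.

The first identity in (5) follows from $\mathbb EAA^T=\operatorname{Cov}(A)+k^2qq^T$, and the second from the constancy of $\mathbf 1^TA$. The definition of $G$ shows that $G\preceq Q$. Since $M_{ii}=A_i(A_i-1)/k\ge0$, we have $G_{ii}\le\kappa q_i^2$. Finally, for small real $\zeta$, (1) and (4) give

$$0\le(1+\zeta q^Tw)^k-\mathbb Ef_w(\zeta)=\frac k2(w^TGw)\,\zeta^2+O(\zeta^3),$$

so $G\succeq0$. □

## 4 The operator second moment by Parseval's identity

**Theorem 4.1** (Second moment under any normalization). *Assume* (1). *Let $W$ be a fixed real $m\times m$ matrix and $Z=-W^TMW$. Then*

$$\mathbb EZ^2\preceq CmI,\qquad C=4\exp\big(2\sqrt k\,\|W^Tq\|+\|W^TQW\|\big).$$

*Proof.* Let $x$ be a unit vector and $w=Wx$. For complex $\zeta$ with $|\zeta|=k^{-1/2}$, apply (1) at $z_i=|1+\zeta w_i|^2$:

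$$\mathbb E|f_w(\zeta)|^2=p(z)\le\Big(1+2(\operatorname{Re}\zeta)\,q^Tw+\frac{w^TQw}{k}\Big)^k\le\exp\big(2\sqrt k\,|q^Tw|+w^TQw\big)\le\frac C4.$$

By Parseval's identity, the average of $|f_w|^2$ over this circle is at least the squared modulus of the quadratic term in (4), which is $(x^TZx)^2/4$. Hence $\mathbb E(x^TZx)^2\le C$. By scaling, $\|y^TZy\|_{L^2}\le\sqrt C\,\|y\|^2$ for every $y\in\mathbb R^m$.

Since $Z$ is symmetric,

$$4(Zx)_i=(x+e_i)^TZ(x+e_i)-(x-e_i)^TZ(x-e_i),$$

and $\|x+e_i\|^2+\|x-e_i\|^2=4$. The triangle inequality in $L^2$ gives $\mathbb E(Zx)_i^2\le C$. Summing over $i$ yields $x^T(\mathbb EZ^2)x\le Cm$. □

For comparison, on the support of $q$ take $W=\sqrt2\,Q^{-1/2}P_q$, where $P_q=I-\sqrt q\sqrt q^{\,T}$. Then $Z=2Z_q$ and $C=4e^2$, so $\mathbb EZ_q^2\preceq e^2mI$. This improves the bound $10mI$ of [14, Theorem 5.1]. We will not need this case, because Theorem 4.1 applies directly to the estimated normalization.

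## 5 Estimated means and robust concentration

**Lemma 5.1** (Accuracy of the smoothed mean). *In the setting of Theorem 2.1, with probability at least $1-\delta/2$,*

$$\max_i\frac{q_i}{r_i}\le\frac53,\qquad\varrho:=\sum_i\frac{(q_i-r_i)^2}{r_i}\le\frac{\varepsilon^2}{81\kappa}.\tag{6}$$

*Proof.* Fix $i$ with $q_i>0$, and put $S=kN_0\widehat q_i$ and $\lambda=kN_0q_i$. By (1) and independence, $\mathbb Es^S\le e^{\lambda(s-1)}$ for $s>0$. Given $y>0$, take $s=y/\sqrt\lambda$. Markov's inequality and $\log s\ge1-1/s$ give

$$\mathbb P\big(s^S\ge s^{y^2}\big)\le e^{\lambda(s-1)-y^2(1-1/s)}=e^{-(y-\sqrt\lambda)^2}.$$

Use $y=\sqrt\lambda+\sqrt L$ for the upper tail of $\sqrt S$. Use $y=\sqrt\lambda-\sqrt L$ for the lower tail, which is empty unless this $y$ is positive. Outside an event of probability $2me^{-L}=\delta/2$, we obtain

$$\big|\sqrt{q_i}-\sqrt{\widehat q_i}\big|\le\sqrt t\qquad\text{for all }i.$$

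For $q_i=0$ this holds automatically.

Put $c=1+2mt$, so that $cr_i=\widehat q_i+2t$. The last display and Cauchy–Schwarz give

$$q_i\le\big(\sqrt{\widehat q_i}+\sqrt t\big)^2\le\tfrac32cr_i,\qquad(q_i-cr_i)^2\le\big(2\sqrt{t\widehat q_i}+2t\big)^2\le6t\,cr_i.$$

As $q$ and $r$ both sum to one, $\varrho+(c-1)^2=\sum_i(q_i-cr_i)^2/r_i\le6cmt$. By (2), $mt\le\varepsilon^2/(500\kappa)$ and $c\le1.004$. Both claims follow. □

**Lemma 5.2** (Second moment and bias). *Assume* (1), *and fix a positive probability vector $r$ satisfying* (6). *Then*

$$\mathbb EZ_r^2\preceq30mI,\qquad\|\mathbb EZ_r-D\|<\varepsilon/4.$$

*Proof.* We have $Z_r=-W^TMW$ for $W=R^{-1/2}P_r=R^{-1/2}-\mathbf 1v^T$. The vector $b=W^Tq=R^{-1/2}(q-r)$ has $\|b\|^2=\varrho$. Let $T$ be diagonal with entries $T_i=\sqrt{q_i/r_i}$. By (6) and $k\le2\kappa$,

$$\|W^TQW\|=\|P_rT^2P_r\|\le\frac53,\qquad2\sqrt k\,\|b\|\le\frac{2\sqrt2}{9}<\frac13.$$

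Theorem 4.1 therefore applies with $C\le4e^2<30$.

By (5), $\mathbb EZ_r=W^T(G-\kappa qq^T)W=TDT-\kappa bb^T$. The matrix $F=(T-I)D^{1/2}$ has squared Frobenius norm

$$\sum_i(T_i-1)^2D_{ii}\le\kappa\sum_ir_iT_i^2(T_i-1)^2\le\kappa\sum_ir_i(T_i^2-1)^2=\kappa\varrho.$$

Since $TDT=(D^{1/2}+F)(D^{1/2}+F)^T$ and $\|D\|\le1$,

$$\|\mathbb EZ_r-D\|\le2\|F\|+\|F\|^2+\kappa\varrho\le\frac{2\varepsilon}9+\frac{2\varepsilon^2}{81}<\frac\varepsilon4.\qquad\square$$

We quote the concentration inequality for the robust mean.

**Lemma 5.3** (Minsker [9, Theorem 3.1 and Remark 2]). *Suppose that $Y_1,\dots,Y_N$ are independent copies of a symmetric $m\times m$ random matrix $Y$ with $\mathbb EY^2\preceq VI$, where $V>0$. If $L>0$ and $\theta=\sqrt{2L/(NV)}$, then*

$$\mathbb P\bigg(\Big\|\frac1{N\theta}\sum_{a=1}^N\psi(\theta Y_a)-\mathbb EY\Big\|\ge\sqrt{\frac{2VL}N}\bigg)\le2me^{-L}.$$

*Proof of Theorem 2.1.* By Lemma 3.1 we may assume (1). The first batch satisfies (6) with probability at least $1-\delta/2$. Given such a batch, Lemma 5.2 allows us to apply Lemma 5.3 to $Y=Z_r(A)$. With conditional probability at least $1-\delta/2$,

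$$\|\widehat D-\mathbb EZ_r\|<\sqrt{2VL/N_1}\le\varepsilon/4.$$

Adding the bias gives the first inequality in (3). The map $B\mapsto\max\{0,\lambda_{\max}(B)\}$ is $1$-Lipschitz on symmetric matrices, and its value at $D\succeq0$ is $\|D\|$. This gives the bounds on $U$. □

## 6 Logarithmic deficit bounds without a spectral gap

This section uses only Lemma 3.1 from the preceding proof. Let KL denote relative entropy and TV half the $\ell^1$ distance. With $H_k$ the $k$th harmonic number, put

$$h_k=\frac1\kappa\sum_{j=0}^{k-1}\frac{j}{k-j}=\frac{k(H_k-1)}{k-1}.$$

**Theorem 6.1** (Schubr [14, Theorem 7.1]). *If the law $\mathcal L(A)$ is Lorentzian, then*

$$\operatorname{KL}\big(\mathcal L(A)\,\|\operatorname{Mult}(k,q)\big)\le h_k\operatorname{tr}D,$$

$$\operatorname{TV}\big(\mathcal L(A),\operatorname{Mult}(k,q)\big)\le\min\Big\{1,\ (2h_k-1)\operatorname{tr}D,\ \sqrt{h_k\operatorname{tr}D/2}\Big\}.$$

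*Moreover, $\operatorname{KL}(\mathcal L(A)\,\|\operatorname{Mult}(k,r))\le h_k\operatorname{tr}D+k\operatorname{KL}(q\|r)$ for each positive probability vector $r$.*

We keep the outline of [14]: predictive laws, the chain rule, and a smoothing inequality of Roos. Two steps change. The Poincaré inequality on subsamples is replaced by a one-step covariance recursion, which is the trickle-down computation of Oppenheim [11] in the martingale form of Anari, Koehler and Vuong [2]. The integral Taylor expansion is replaced by second differences of a Lindeberg-type replacement sequence.

Discard the categories of mean zero, and write $\tau(\Gamma)=\operatorname{tr}(Q^{-1}\Gamma)$ and $d=\operatorname{tr}D/\kappa$.

### 6.1 A recursion for the predictive laws

Reveal the labels $X_1,\dots,X_k$ of the balls in uniformly random order. Given the first $j$ labels, let $\pi_j$ be the law of $X_{j+1}$. For $j\le k-2$ let $J_j$ be the conditional law of $(X_{j+1},X_{j+2})$, viewed as a matrix. Put

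$$K_j=\pi_j\pi_j^T-J_j,\qquad\beta_j=\tau(\operatorname{Cov}\pi_j).$$

By exchangeability, $(\pi_j)$ is a martingale started at $q$, and $\mathbb EJ_j=J_0$. In particular $\beta_j=\mathbb E\chi^2(\pi_j\|q)$.

**Lemma 6.2** (Predictive variance). *For $j\le k-2$ we have $K_j\succeq0$, $K_j\mathbf 1=0$ and $\mathbb E\tau(K_j)=\beta_j+d$. For $j\le k-1$ we have $\beta_j\le jd/(k-j)$.*

*Proof.* Let $n=k-j\ge2$. Given the first $j$ labels, the count of the remaining $n$ balls has generating polynomial proportional to $\partial_{X_1}\cdots\partial_{X_j}p$, which is log-concave. Its mean fraction is $\pi_j$, and its matrix $M$ has mean $(n-1)J_j$. Let $D_j$ be its deficit and $\Pi=\operatorname{diag}\pi_j$. Lemma 3.1 gives

$$(n-1)K_j=\Pi^{1/2}D_j\Pi^{1/2},\qquad0\preceq D_j\preceq I,\qquad K_j\mathbf 1=0.$$

In particular $\tau(K_0)=d$. Since $\mathbb EK_j=\operatorname{Cov}\pi_j+K_0$, the first three assertions follow.

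When $X_{j+1}=i$, we have $\pi_{j+1}=J_je_i/\pi_j(i)=\pi_j-K_je_i/\pi_j(i)$. Inverting $\Pi$ on its support and using $D_j^2\preceq D_j$, we get

$$\operatorname{Cov}(\pi_{j+1}\mid X_1,\dots,X_j)=K_j\Pi^{-1}K_j\preceq\frac{K_j}{n-1}.$$

The law of total covariance now gives $\beta_{j+1}-\beta_j\le(\beta_j+d)/(k-j-1)$. Thus $(k-j)(\beta_j+d)$ is nonincreasing in $j$, and its initial value is $kd$. □

### 6.2 Second differences and total variation

Put $\ell=q^Tz$, and let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial in $z$.

**Lemma 6.3** (Smoothing; Roos [12, Lemma 4.2]). *If $\Gamma\succeq0$, $\Gamma\mathbf 1=0$ and $n\ge2$, then*

$$\big\|(z^T\Gamma z)\,\ell^{\,n-2}\big\|_1\le\binom n2^{-1/2}\tau(\Gamma)\le\frac{2\tau(\Gamma)}{n-1}.$$

*Proof.* We follow [14, Lemma 7.5]. By the spectral theorem we may take $\Gamma=ww^T$ with $w\perp\mathbf 1$. Let $Y_1,\dots,Y_n$ be independent with law $q$. The variables $g_a=w_{Y_a}/q_{Y_a}$ have mean zero and variance $\tau(\Gamma)$. For $S=\binom n2^{-1}\sum_{a<b}g_ag_b$ we have $(w^Tz)^2\ell^{\,n-2}=\mathbb E[S\,z_{Y_1}\cdots z_{Y_n}]$, whose norm is at most $\mathbb E|S|$. The products $g_ag_b$ are orthogonal, so $\mathbb ES^2=\binom n2^{-1}\tau(\Gamma)^2$. □

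*Proof of Theorem 6.1.* Data processing, the chain rule, the inequality $\operatorname{KL}\le\chi^2$ and Lemma 6.2 give

$$\operatorname{KL}\big(\mathcal L(A)\,\|\operatorname{Mult}(k,q)\big)\le\sum_{j=0}^{k-1}\mathbb E\operatorname{KL}(\pi_j\|q)\le\sum_{j=0}^{k-1}\beta_j\le h_k\operatorname{tr}D.$$

Changing the reference from $q$ to $r$ adds $\mathbb E\sum_iA_i\log(q_i/r_i)=k\operatorname{KL}(q\|r)$. The square-root bound is Pinsker's inequality.

For the linear bound put $\mu_j=\mathbb E[z_{X_1}\cdots z_{X_j}]\,\ell^{\,k-j}$. Then $\mu_0=\mu_1=\ell^k$ and $\mu_k=p$, so

$$p-\ell^k=\sum_{j=0}^{k-2}(k-j-1)(\mu_{j+2}-2\mu_{j+1}+\mu_j).$$

Conditioning on the first $j$ labels gives

$$\mu_{j+2}-2\mu_{j+1}+\mu_j=\mathbb E\Big[z_{X_1}\cdots z_{X_j}\Big(\big((\pi_j-q)^Tz\big)^2-z^TK_jz\Big)\Big]\ell^{\,k-j-2}.$$

Multiplication by a monomial preserves $\|\cdot\|_1$. Apply Lemma 6.3 with $n=k-j$ to both quadratic forms, and then Lemma 6.2:

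$$\operatorname{TV}\big(\mathcal L(A),\operatorname{Mult}(k,q)\big)=\tfrac12\|p-\ell^k\|_1\le\sum_{j=0}^{k-2}(2\beta_j+d)\le(2h_k-1)\operatorname{tr}D.$$

The last step uses $\sum_{j=0}^{k-2}j/(k-j)=\kappa(h_k-1)$. □

## 7 Scope

The two theorems need different amounts of structure. Theorem 2.1 uses only the tangent bound (1). Theorem 6.1 uses that bound for the derivatives of $p$ as well, and some such hypothesis is necessary: the law in Remark 2.2 satisfies (1) and has $D=0$, but is not multinomial.

The estimator and its computational cost are those of [14]. We have not optimized the constants. By the lower bound in [14, Proposition 8.1], the dependence on $m$ and $\varepsilon$ is optimal up to logarithms, and it remains so for the larger class (1).

## Statements and Declarations

**Data and materials.** No data or computer calculations are used.

**AI assistance.** The proofs and text were produced by Claude, an AI system.
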